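\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{enumerate}
\usepackage[margin=2.5cm]{geometry}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\inte}{int}
\newcommand{\R}{\mathbb R}
\newcommand{\Sp}{\mathbb S}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\tp}{^\top}
\newcommand{\vo}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\title{How Hard Is It to Recognize\\ a Spherically Convex Quadratic Function?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the complexity of deciding whether a non-homogeneous quadratic function with rational coefficients is spherically convex on each of the three standard cones of optimization. The problem is solvable in polynomial time on the Lorentz cone, coNP-complete on the nonnegative orthant, and complete for the universal theory of the reals on the positive semidefinite cone. On the orthant it remains coNP-complete for Z-matrices and for positive matrices, whereas for diagonal matrices it reduces to dimension three. Under the exponential time hypothesis, the best uniform bound on the linear term that ensures spherical convexity on the orthant cannot be approximated within any constant factor in polynomial time. Finally, in every dimension $n\ge4$, the spherically convex quadratic functions on the Lorentz cone, or on any circular cone, cannot be described by finitely many linear matrix inequalities, even with auxiliary variables.
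\end{abstract}

\section{Introduction}

This paper grew out of two questions of Bolton and N\'emeth \cite{BN}. They studied the geodesic convexity of
\[f(x)=\ip{Ax}{x}+\ip bx\]
on the part of the unit sphere inside a proper cone. On the nonnegative orthant they showed that, whatever $A$ is, $f$ is spherically convex once the components of $b$ are negative enough. They obtained more specific conditions for diagonal matrices, Z-matrices and positive matrices. Their first question asks for the exact bounds on $b$. The second asks for explicit conditions on other cones, above all the Lorentz cone.

Earlier work gives three reasons to expect simple answers.
\begin{enumerate}
\item Euclidean convexity of a quadratic function is a single linear matrix inequality. Recognizing convex polynomials becomes hard only in degree four \cite{AOPT}, or in degree three on a box \cite{AH}. See \cite{ZSV} for signomials.
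\item For $b=0$, Ferreira and N\'emeth \cite{FN} found closed forms. On the orthant $A$ must be a multiple of the identity. On the Lorentz cone it must be $\diag(a,\lambda,\dots,\lambda)$ with $a\le\lambda$. In particular, the hardness of minimizing a quadratic form on the spherical orthant does not by itself make spherical convexity hard to recognize.
\item If $A$ is a Z-matrix, then $b_i\le2[\lambda_{\min}(A)-a_{ii}]$ for all $i$ is sufficient on the orthant \cite{BN}. If also $b\le0$, then minimizing $f$ there is a convex problem in the variables $x_i^2$.
\end{enumerate}

We show how far these expectations hold. The complexity statements refer to rational data in the Turing model.
\begin{enumerate}
\item On the orthant, deciding spherical convexity is coNP-complete. This remains true when $b<0$ and $A$ is a Z-matrix, and when $b<0$ and $A$ is a positive matrix (Theorem~\ref{th:orth}). For diagonal matrices, the remaining class of \cite{BN}, it is enough to examine three coordinates at a time (Proposition~\ref{pr:diag}).
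\item Under the exponential time hypothesis, the best uniform bound on the components of $b$ has no polynomial-time constant-factor approximation (Proposition~\ref{pr:hyp}).
\item On the positive semidefinite cone the problem is $\forall\R$-complete (Theorem~\ref{th:psd}).
\item On the Lorentz cone the problem is solvable in polynomial time (Proposition~\ref{pr:poly}). Nevertheless, for $n\ge4$ the spherically convex quadratic functions on a circular cone in $\R^n$ never form a spectrahedral shadow (Theorem~\ref{th:lor}).
\end{enumerate}

The main new constructions are Lemma~\ref{le:gadget}, which encodes a quadratic minimization problem in the Hessian of $f$ near one vertex of the orthant, and Lemmas~\ref{le:ineq} and~\ref{le:cusp}, which produce spherically convex functions whose Hessian degenerates along a curve with a cusp. Propositions~\ref{pr:hyp} and~\ref{pr:poly} are short applications of \cite{BBH} and \cite{GP}. Theorem~\ref{th:lor} uses the method of Scheiderer \cite{Sch}, in the form given by Fawzi \cite{Faw}.

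The material is arranged as follows.
\begin{itemize}
\item[-] Section 2 fixes the notation.
\item[-] Section 3 recalls the second order criterion and states the outside results that we use.
\item[-] Section 4 treats the orthant, the positive semidefinite cone and the Lorentz cone, in this order.
\item[-] Section 5 draws some consequences and lists open questions.
\end{itemize}

\section{Basic terminology}

Let $n\ge3$ and $[n]=\{1,\dots,n\}$. We write $e^1,\dots,e^n$ for the standard basis, $\vo$ for a vector of ones, and $\Sp$ for the unit sphere of the Euclidean space at hand. The symbol $\|\cdot\|$ denotes the Euclidean norm of a vector and the spectral norm of a linear map. Inequalities between vectors are componentwise. A \emph{Z-matrix} has nonpositive off-diagonal entries, and a \emph{positive matrix} has positive entries.

A \emph{proper cone} is a pointed closed convex cone with nonempty interior. A \emph{circular cone} is a set
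\begin{equation}\label{eq:circ}
\{v\in\R^n:\ip ev\ge c\|v\|\},\qquad e\in\Sp,\quad 0<c<1.
\end{equation}
The \emph{Lorentz cone} is the case $e=e^1$, $c=1/\sqrt2$. The \emph{positive semidefinite cone} lies in the space of real symmetric matrices, whose elements we regard as vectors with the inner product $\tr(UV)$.

A \emph{spectrahedral shadow} is a set $\{\pi(\xi):L(\xi)\succeq0\}$, where $\pi$ and $L$ are affine maps on a finite-dimensional space and the values of $L$ are symmetric matrices.

The class $\exists\R$ consists of the problems reducible in polynomial time to the real solvability of a system of polynomial equations and inequalities. Its complementary class is $\forall\R$, and $\mathrm{coNP}\subseteq\forall\R$. The \emph{exponential time hypothesis} (ETH) asserts that 3-SAT has no subexponential algorithm.

\section{Preliminaries on the sphere}

Let $K$ be a proper cone and $A$ a symmetric matrix. The function $f=f_{A,b}$ is \emph{spherically convex on $K$} if it is convex along every minimal geodesic arc in $\Sp\cap\inte(K)$. We omit constant terms, which play no role. Put
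\begin{gather*}
X_K=\{(u,v):u\in\Sp,\ v\in\Sp\cap K,\ \ip uv=0\},\\
\Phi(u,v)=\Phi_{A,b}(u,v)=\ip{Au}u-\ip{Av}v-\tfrac12\ip bv .
\end{gather*}
The second derivative of $t\mapsto f(v\cos t+u\sin t)$ at $0$ is $2\Phi(u,v)$. This gives the following criterion from \cite{BN,FN}, which we use throughout.

\begin{proposition}
The function $f_{A,b}$ is spherically convex on $K$ if and only if $\Phi_{A,b}\ge0$ on $X_K$.
\end{proposition}

In one case the vector $u$ can be eliminated at once.

\begin{lemma}\label{le:ker}
Let $A\succeq0$ and $\dim\ker A\ge2$. Then $f$ is spherically convex on $K$ if and only if $\ip{Av}v+\frac12\ip bv\le0$ for all $v\in\Sp\cap K$.
\end{lemma}

\begin{proof}
Every hyperplane $v^\perp$ contains a unit vector of $\ker A$, and this vector minimizes $\ip{Au}u$.
\end{proof}

The next proposition collects the known results on which the complexity statements rely.

\begin{proposition}\label{pr:known}
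The following statements hold.
\begin{enumerate}[(i)]
\item \cite{MS} If a graph has adjacency matrix $E$ and independence number $\alpha$, then the minimum of $\ip{(I+E)x}x$ over $x\ge0$, $\ip\vo x=1$ is $1/\alpha$.
\item \cite{Hei} Let a complex affine algebraic set of dimension less than $N$ be defined by equations whose degrees have product $\Delta$. Then its image under a linear map to $\mathbb C^N$ lies in the zero set of a nonzero polynomial of degree at most $\Delta$.
\item \cite{BPR} In a fixed number of variables, the real solvability of a system of polynomial equations and inequalities is decidable in time polynomial in the number of polynomials, their degrees and their bit size.
\item \cite[Theorem 1.2]{GP} The real solvability of a fixed number of rational equations of degree at most two, in any number of variables, is decidable in polynomial time.
\item \cite{Sca} It is $\exists\R$-complete to decide whether integer polynomials of degree at most two have a common zero in the unit ball.
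\item \cite{JPT} If an integer quartic form is positive on $\Sp$, then its minimum there is at least $4^{-2^k}$, where $k$ is a fixed polynomial in the size of the form.
\item \cite[Theorems 2.5 and 9.4]{BBH} Assume ETH and let $0<\gamma<1/2$. No polynomial-time algorithm approximates $\|W\|_{2\to4}=\max_{x\in\Sp}\|Wx\|_4$ within a factor $\exp(\log^\gamma m)$ for all $m\times m$ matrices $W$.
\end{enumerate}
\end{proposition}

\section{Main results}

We begin with the orthant. For a symmetric $G\in\R^{m\times m}$ and $g\in\R^m$, let
\[\omega(G,g)=\min\{\ip{Gz}z+\ip gz:z\in\Sp\cap\R^m_+\}.\]
Call $(G,g,\eta)$ \emph{admissible} if $\|G\|\le1$, $\|g\|\le1$ and $g_i\ge\eta>0$ for all $i$. This implies $m\le\eta^{-2}$. The first lemma shows that the sign of $\omega$ is hard to determine even for Z-matrices.

\begin{lemma}\label{le:graph}
From a graph with independence number $\alpha$ and a positive integer $k$ not exceeding its order, one can compute in polynomial time an admissible triple such that $G$ is a Z-matrix and
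\[\alpha<k\implies\omega(G,g)\ge\eta,\qquad \alpha\ge k\implies\omega(G,g)\le-\eta.\]
\end{lemma}

\begin{proof}
Let $Q=(2k-1)(I+E)-2\vo\vo\tp$. By Proposition~\ref{pr:known}(i), the minimum of $\ip{Qx}x$ on the standard simplex is positive if $\alpha<k$, and at most $-1/k$ otherwise.

Let $D=\max_i\sum_j|q_{ij}|$. The integer matrix $DI-Q$ is diagonally dominant with nonnegative diagonal. Hence it equals $C_0C_0\tp$, where $C_0$ has polynomially many columns of the forms $e^i$ and $e^i\pm e^j$. Add zero columns so that their number is a square $r^2\ge1$. Put
\[C=\tfrac12(C_0,C_0,-C_0,-C_0),\qquad e=\vo/(2r)\in\R^{4r^2}.\]
Then $CC\tp=DI-Q$, $Ce=0$, $\|e\|=1$ and $|c_{ij}|\le1/2$. For $z=(x,s)\in\R^m$ define
\begin{align*}
\Omega(z)&=D\|x\|^2+\|s\|^2-\ip es^2-2\ip x{Cs}+2r\ip\vo x(1-\ip es)\\
&=\ip{Qx}x+\|s-\ip es e-C\tp x\|^2+2r\ip\vo x(1-\ip es).
\end{align*}
In the first line the coefficient of $x_is_j$ is $-2c_{ij}-1\le0$. So the quadratic part of $\Omega$ has a Z-matrix, and the linear part has nonnegative coefficients. If $\alpha<k$, the second line gives $\Omega\ge0$ on $\Sp\cap\R^m_+$.

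If $\alpha\ge k$, let $x$ be $\theta=1/(8kr^3)$ times a minimizer on the simplex. Let $s=C\tp x+\lambda e$, where $\lambda\ge0$ makes $z$ a unit vector. The entries of $C\tp x$ have modulus at most $\theta/2$. Hence $1-\lambda\le1-\lambda^2\le2r^2\theta^2$ and $s\ge0$. Therefore
\[\Omega(z)\le-\theta^2/k+4r^3\theta^3=-3\delta,\qquad\delta:=\theta^2/(6k).\]

Add to $\Omega$ the function $\delta(\|z\|^2+\ip\vo z/m)$, whose values on $\Sp\cap\R^m_+$ lie in $[\delta,2\delta]$. Divide the sum by an integer $R$ that bounds the norms of its matrix and its linear part. This defines $G$ and $g$, and we take $\eta=\delta/(mR)$.
\end{proof}

The function $\Phi$ contains $A$ twice, with opposite signs, and it has no constant term. So $\omega$ cannot simply be substituted into it. The next lemma overcomes this with two extra coordinates, while keeping the off-diagonal signs of $G$.

\begin{lemma}\label{le:gadget}
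The following holds for every sufficiently small absolute constant $\eps_0>0$. Let $(G,g,\eta)$ be admissible, and put $\eps=\eps_0\eta^2$, $w=\eps^3$ and $K=\R^{m+2}_+$. With either choice of sign, let
\[A=\begin{pmatrix}1&\pm w\\ \pm w&w^2\end{pmatrix}\oplus w^2\left(\tfrac34I+\eps G\right),\qquad
b=-2\left(1-\tfrac58w^2,\ 1,\ w\eps g\right).\]
\begin{enumerate}[(i)]
\item If $\omega(G,g)\ge\eta$, then $\Phi\ge\eps^2w^2$ on $X_K$.
\item If $\omega(G,g)\le-\eta$, then $\Phi(u,v)\le-\eps^2w^2$ for some $(u,v)\in X_K$ with $v=(v_1,0,wz/2)$ and $z\in\Sp$.
\end{enumerate}
\end{lemma}

\begin{proof}
All implied constants are absolute and independent of $\eps_0$. Let $B=\frac34I+\eps G$, so that $0\preceq B\preceq I$. For $u=(u_1,u_2,x)$ and $v=(v_1,v_2,y)$ we have
\begin{equation}\label{eq:exact}
\Phi=(u_1\pm wu_2)^2+w^2\ip{Bx}x+v_1(1-v_1)+P+w\eps\ip gy-w^2\left(\tfrac58v_1+\ip{By}y\right),
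\end{equation}
where $P=v_2(1\mp2wv_1-w^2v_2)\ge v_2/2$. Replacing $u$ by $-u$, we may assume $\pm u_2\ge0$.

First consider a pair in $X_K$ with
\begin{equation}\label{eq:near}
v_2\le6w^2,\qquad y=wY,\qquad\|Y\|\le4,
\end{equation}
and put $\rho=\|x\|^2$. Orthonormality gives $v_1=1-O(w^2)$ and
\[v_1(1-v_1)=\tfrac12w^2\|Y\|^2+O(w^4),\quad u_1=-w\ip xY+O(w^2),\quad \pm u_2=\sqrt{1-\rho}+O(w).\]
Hence
\begin{equation}\label{eq:model}
w^{-2}\Phi=F(x,Y)+\eps\left(\ip{Gx}x+\ip gY\right)+w^{-2}P+O(w),
\end{equation}
where, by completing the square in $Y$,
\begin{align*}
F(x,Y)&=\left(\sqrt{1-\rho}-\ip xY\right)^2+\tfrac12\|Y\|^2+\tfrac34\rho-\tfrac58\\
&=\frac{3(2\rho-1)^2}{8(1+2\rho)}+\tfrac12\|Y-Y_x\|^2+\ip x{Y-Y_x}^2,
\qquad Y_x=\frac{2\sqrt{1-\rho}}{1+2\rho}\,x.
\end{align*}

(i) We may assume $\Phi(u,v)\le w^2$. The last term of \eqref{eq:exact} is at least $-2w^2$ and the others are nonnegative, so each of the others is at most $3w^2$. Thus $v_2\le6w^2$ and $\|y\|\le3w/(\eps\eta)\le3\eps_0$. It follows that $v_1\ge1/2$, then that $1-v_1\le6w^2$, and then that $\|y\|^2\le12w^2$. So \eqref{eq:near} holds.

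The coefficient of $\eps$ in \eqref{eq:model} is at least $-5$. If $F\ge6\eps$, then $w^{-2}\Phi\ge\eps-O(w)\ge\eps^2$. If $F<6\eps$, then $\rho=\frac12+O(\sqrt\eps)$ and $Y=x/\sqrt2+O(\sqrt\eps)$. The unit vector $z=Y/\|Y\|$ is nonnegative, and
\[x=z/\sqrt2+O(\sqrt\eps),\qquad Y=z/2+O(\sqrt\eps).\]
Since $F\ge0$ and $\sqrt\eps=\sqrt{\eps_0}\,\eta$, we obtain
\[w^{-2}\Phi\ge\eps\left(\tfrac12\omega(G,g)-O(\sqrt\eps)\right)-O(w)\ge\eps\eta/4\ge\eps^2.\]

(ii) Let $z$ attain $\omega(G,g)$ and put $v_1=\sqrt{1-w^2/4}$. Take $v=(v_1,0,wz/2)$, and let $u$ be the normalization of $(-w/(2v_1),\pm1,z)$. Then $(u,v)\in X_K$, $P=0$, $Y=z/2$ and $x=z/\sqrt2+O(w^2)$. By \eqref{eq:model}, $w^{-2}\Phi=\frac12\eps\,\omega(G,g)+O(w)\le-\eps^2$.
\end{proof}

A pair at which $\Phi$ is negative need not obviously have a short description. The next lemma supplies short certificates of another kind. Guessing the active face is familiar from quadratic programming \cite{Vav}, and passing to the Lagrange multipliers is the idea behind \cite{GP}.

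\begin{lemma}\label{le:conp}
Deciding spherical convexity on $K=\R^n_+$ is in coNP.
\end{lemma}

\begin{proof}
For a nonempty $J\subseteq[n]$ let $N=n+|J|$. Let $V_J\subseteq\mathbb C^N$ consist of the pairs $z=(u,v)$ with $v$ supported on $J$, $u\tp u=v\tp v=1$ and $u\tp v=0$. The three equations have independent gradients on $V_J$, so $\dim V_J=N-3$.

Let $\ell\in\R^{2n}$, and let $\ell_J$ consist of its $N$ relevant coordinates. A local minimizer of $\Phi(z)+\ip\ell z$ on the real part of $V_J$ satisfies the Lagrange equations
\begin{equation}\label{eq:kkt}
H_J(\lambda)z=\beta_J-\ell_J
\end{equation}
for some $\lambda\in\R^3$. Here $\beta_J=(0,b_J/2)$ and the $N\times N$ matrix $H_J(\lambda)$ is affine in $\lambda$. The linear part of $H_J$ takes the value $I$, so $\det H_J\not\equiv0$.

The triples $(z,\lambda,\ell_J)$ that satisfy $z\in V_J$, $\det H_J(\lambda)=0$ and \eqref{eq:kkt} form a complex algebraic set of dimension at most $N-1$. By Proposition~\ref{pr:known}(ii), their components $\ell_J$ are zeros of a nonzero polynomial of degree at most $N2^{N+3}$. The product $\Pi(\ell)$ of these polynomials over all $J$ has degree $2^{O(n)}$. Hence $\Pi(\ell)\ne0$ for some integer vector $\ell$ whose entries have $O(n)$ bits. Then $\Pi(\tau\ell)\ne0$ for all small $\tau>0$.

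Suppose that $f$ is not spherically convex. For small $\tau>0$, a minimizer $z=(u,v)$ of $\Phi(z)+\tau\ip\ell z$ on $X_K$ has $\Phi(z)<0$. Let $J$ be the support of $v$. Then $z$ is a local minimizer on the real part of $V_J$. Therefore the following system has a solution $(\lambda,\tau)\in\R^4$:
\[\det H_J(\lambda)\ne0,\qquad z:=H_J(\lambda)^{-1}(\beta_J-\tau\ell_J)\in X_K,\qquad\Phi(z)<0.\]
Conversely, any solution of this system disproves spherical convexity.

The certificate is $(J,\ell)$. By Cramer's rule the system consists of $O(n)$ sign conditions on polynomials of degree $O(n)$ in four variables. These polynomials can be computed in polynomial time by interpolation, and Proposition~\ref{pr:known}(iii) applies.
\end{proof}

We can now determine the complexity of the problem on the orthant.

\begin{theorem}\label{th:orth}
Deciding whether $f_{A,b}$ is spherically convex on $\R^n_+$ is coNP-complete. It remains so under each of the following restrictions:
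\begin{enumerate}[(i)]
\item $A$ is a positive semidefinite Z-matrix and $b<0$;
\item $A$ is a positive semidefinite positive matrix and $b<0$.
\end{enumerate}
\end{theorem}

\begin{proof}
Membership in coNP is Lemma~\ref{le:conp}. Fix a small rational $\eps_0$ and apply Lemma~\ref{le:gadget} to the triple of Lemma~\ref{le:graph}.

(i) With the minus sign, $A$ is a positive semidefinite Z-matrix and $b<0$. The function $f$ is spherically convex exactly when $\alpha<k$, and this is a coNP-complete question.

(ii) Take $A$, $b$ and $\Phi$ with the plus sign. Let $p=(w,w,1,\dots,1)\in\R^{m+2}$, $M=w^{-4}$ and $q=(p,M)$. Note that $\|p\|\le2/\eta\le1/w$. Define
\[A'=(A\oplus0)+w^2qq\tp,\qquad b'=\left(b-4w^2\eta^{-1}p,\ -6M^2\right).\]
Then $A'$ is positive semidefinite and positive, and $b'<0$. Write $\Phi'=\Phi_{A',b'}$.

Let $u'=(u,u_0)$ and $v'=(v,v_0)\ge0$ be orthonormal. Since $\ip q{v'}^2\le2\eta^{-1}\ip pv+2M^2v_0$, we have
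\[\Phi'(u',v')\ge\Phi(u,v)+w^2\ip q{u'}^2+M^2v_0.\]
Suppose that $\alpha<k$ and $\Phi'(u',v')<0$. As $\Phi(u,v)\ge-\|A\|\ge-2$, we get $v_0\le2/M^2$ and $|u_0|\le3w^3$. So $(u,v)$ is within $O(w^3)$ of an orthonormal pair with nonnegative second vector. Lemma~\ref{le:gadget}(i) gives $\Phi(u,v)\ge\eps^2w^2-O(w^3)>0$, a contradiction.

If $\alpha\ge k$, take the pair $(u,v)$ of Lemma~\ref{le:gadget}(ii). It satisfies $\ip pv\le2w/\eta$. Let $v'=(v,0)$, and let $u'$ be the normalization of $(u,-\ip pu/M)$. Then $\ip q{u'}=0$, and since $A\succeq0$,
\[\Phi'(u',v')\le\Phi(u,v)+4w^3\eta^{-2}\le(4\eps_0-1)\eps^2w^2<0.\qedhere\]
\end{proof}

Diagonal matrices behave differently. An exact criterion is given in \cite{BN} when the smallest diagonal entry is repeated. The next proposition needs no such assumption.

\begin{proposition}\label{pr:diag}
Let $A=\diag(d)$ with $d_1\le\dots\le d_n$. Then $f$ is spherically convex on $\R^n_+$ if and only if, for all $1<i<j\le n$, the function with matrix $\diag(d_1,d_i,d_j)$ and vector $(b_1,b_i,b_j)$ is spherically convex on $\R^3_+$. In particular, the diagonal case is decidable in polynomial time.
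\end{proposition}

\begin{proof}
Necessity is clear. For sufficiency, subtract $d_1I$ from $A$, which does not change $\Phi$ on $X_K$. So let $d_1=0$, and put $T(v)=\ip{Av}v+\frac12\ip bv$. The pairs $(e^1,e^j)$ and $(e^2,e^1)$ give $b_j\le-2d_j$ for $j\ge2$ and $b_1\le2d_2$. Hence $T(v)\le d_2v_1$ on $\Sp\cap\R^n_+$.

Suppose that $\Phi(u,v)<0$, and choose $u$ to minimize $\mu=\ip{Au}u$ for this $v$. Then $0\le\mu<T(v)$, so $v_1>0$ and $\mu<d_2$. Moreover $(A-\mu I)u=\sigma v$ for some $\sigma$. Thus $u_j=0$ whenever $v_j=0$. Also $u_1\ne0$, since otherwise $\sigma=0$ and $u=0$.

For the indices $j\ge2$ with $v_j>0$, multiply $u_j$ and $v_j$ by $\sqrt{s_j}$. Let $s$ range over the polytope
\[s\ge0,\qquad\sum_js_jv_j^2=1-v_1^2,\qquad\sum_js_ju_jv_j=-u_1v_1,\]
which contains $\vo$. The new vectors satisfy $v(s)\in\Sp$, $0\ne u(s)\perp v(s)$ and $(A-\mu I)u(s)=\sigma v(s)$. So the Rayleigh quotient of $u(s)$ is still $\mu$. The function $T(v(s))$ is convex in $s$, because $b_j\le0$. Hence it exceeds $\mu$ at some vertex. A vertex has at most two nonzero coordinates, which contradicts the hypothesis. The last assertion follows from Proposition~\ref{pr:known}(iii).
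\end{proof}

One might hope at least to estimate how negative $b$ has to be. Let $\beta(A)$ be the least $\beta$ for which $f_{A,-2\beta\vo}$ is spherically convex on the orthant. The next proposition relates this number to a hypercontractive norm.

\begin{proposition}\label{pr:hyp}
Let $W\in\R^{m\times m}$ and $A=WW\tp\oplus0_{2\times2}$. Then
\[\beta(A)\le\|W\|_{2\to4}^2\le\sqrt{2(1+\ln m)}\,\beta(A).\]
Consequently, under ETH and for every fixed $0<\gamma<1/2$, no polynomial-time algorithm approximates $\beta(A)$ within a factor $\exp(\log^\gamma n)$ for all symmetric $n\times n$ matrices $A$.
\end{proposition}

\begin{proof}
By Lemma~\ref{le:ker}, $\beta=\beta(A)$ is the least number with $\|W\tp v\|^2\le\beta\|v\|_1\|v\|$ for all $v\in\R^m_+$. The first inequality follows from $\|W\tp v\|\le\|W\|_{2\to4}\|v\|_{4/3}$ and $\|v\|_{4/3}^2\le\|v\|_1\|v\|$.

For the second, let $x\in\Sp$ and let $z_1\ge z_2\ge\cdots$ be the positive entries of $Wx$. If $v$ is the indicator vector of the $j$ largest, then $jz_j\le\ip{Wx}v\le\sqrt\beta\,j^{3/4}$. So $z_j^4\le\beta^2/j$. The same applies to $-x$, and hence $\|Wx\|_4^4\le2\beta^2(1+\ln m)$. Now use Proposition~\ref{pr:known}(vii) with an exponent strictly between $\gamma$ and $1/2$.
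\end{proof}

We turn to the positive semidefinite cone. The next lemma follows from the standard device of repeated squaring (compare \cite{SS}). We claim no novelty for it, and include a proof for completeness.

\begin{lemma}\label{le:quartic}
Deciding whether a rational quartic form is nonnegative is $\forall\R$-hard.
\end{lemma}

\begin{proof}
Take an instance of Proposition~\ref{pr:known}(v) in the variables $x$. Homogenize its polynomials to quadratic forms with a variable $t$, and append the form $t^2-\|x\|^2-x_0^2$. Let $F$ be the sum of the squares of these forms. If the instance is solvable, then $F$ has a zero with $t=1$. Otherwise $F\ge\delta t^4$ with $\delta=4^{-2^k}$, by Proposition~\ref{pr:known}(vi). Put
\[R(y)=\left(y_1-\tfrac14\right)^2+\sum_{i=1}^{k-1}(y_{i+1}-y_i^2)^2+(y_0^2+y_k^2-1)^2,\qquad h=272R-y_k^2.\]
The polynomial $R$ has a zero $y^*$ with $y^*_i=4^{-2^{i-1}}$ for $i\in[k]$, and $h(y^*)=-\delta$.

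Let $\rho=\sqrt{R(y)}$. If $\rho\le1/16$, induction gives $|y_i-y_i^*|\le4\rho$ for $i\in[k]$, so $y_k^2\le2\delta+32R$. If $\rho>1/16$, then $y_k^2\le1+\rho\le272R$. Hence $h\ge-2\delta$ everywhere. The quartic form $2F+t^4h(y/t)$ is therefore nonnegative exactly when the instance is unsolvable.
\end{proof}

The next theorem embeds the nonnegativity of quartic forms exactly into spherical convexity.

\begin{theorem}\label{th:psd}
Deciding spherical convexity on the positive semidefinite cone, for a quadratic function with rational coefficients in the matrix entries, is $\forall\R$-complete.
\end{theorem}

\begin{proof}
Membership follows by writing $v=YY\tp$ in the condition $\Phi\ge0$.

Let $p$ be a quartic form in $m\ge2$ variables. Write $p(x)=Q(xx\tp)$ with a rational quadratic form $Q$ on the symmetric $m\times m$ matrices. After scaling $p$, we may assume that $Q$ has norm at most $1/4$. For a symmetric matrix $\tilde V$ of order $m+1$ with leading $m\times m$ block $V$, put
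\[f(\tilde V)=\tr(V^2)-Q(V)-2\tr V.\]
By Lemma~\ref{le:ker} and scaling, $f$ is spherically convex if and only if
\begin{equation}\label{eq:psd}
Q(V)+\tr V-1\ge0\quad\text{for all }V\succeq0\text{ with }\tr(V^2)=1.
\end{equation}
Taking $V=xx\tp$ shows that \eqref{eq:psd} implies $p\ge0$.

Conversely, let $p\ge0$. Write $V=\lambda xx\tp+R$, where $\lambda$ is the largest eigenvalue of $V$ and $x$ is a corresponding unit eigenvector. Let $\tau=\tr R$, which bounds the Frobenius norm of $R\succeq0$. Then $Q(V)\ge\lambda^2p(x)-\tau/2\ge-\tau/2$. On the other hand,
\[1=\tr(V^2)\le\lambda(\lambda+\tau)\le(\lambda+\tau/2)^2,\]
so $\tr V-1\ge\tau/2$. This proves \eqref{eq:psd}, and Lemma~\ref{le:quartic} completes the proof.
\end{proof}

The Lorentz cone escapes these hardness results because few inequalities define it.

\begin{proposition}\label{pr:poly}
Fix $k$. Let $K$ be a proper cone with $\Sp\cap K=\{v\in\Sp:q_1(v)\ge0,\dots,q_k(v)\ge0\}$, where the $q_j$ are given rational polynomials of degree at most two. Then spherical convexity on $K$ is decidable in polynomial time. In particular, this holds for the Lorentz cone.
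\end{proposition}

\begin{proof}
Spherical convexity fails exactly when the $k+5$ equations
\[\|u\|^2=1,\quad\|v\|^2=1,\quad\ip uv=0,\quad q_j(v)=s_j^2\ \ (j\in[k]),\quad\Phi(u,v)+s^2=0,\quad ss'=1\]
have a real solution. Apply Proposition~\ref{pr:known}(iv). For the Lorentz cone take $q_1=v_1$ and $q_2=2v_1^2-1$.
\end{proof}

It is natural to look for a linear matrix inequality behind this algorithm. The rest of the section shows that there is none when $n\ge4$. Let
\[\mathcal C_K=\{(A,b):f_{A,b}\text{ is spherically convex on }K\}.\]
The next lemma is the factorization argument of \cite{GPT,Sch,Faw}, written for our setting.

\begin{lemma}\label{le:sos}
Let $K$ be a circular cone. If $\mathcal C_K$ is a spectrahedral shadow, then there is a finite-dimensional space $\mathcal U$ of semialgebraic functions on $X_K$ such that $\Phi_{A,b}$ is a sum of squares of elements of $\mathcal U$ for every $(A,b)\in\mathcal C_K$.
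\end{lemma}

\begin{proof}
Let $\mathcal C_K=\{\pi(\xi):L(\xi)\succeq0\}$. Restrict $\xi$ to the affine hull of the feasible set and remove the common kernel of the matrices $L(\xi)$. Then some $L(\xi)$ is positive definite. For each $z\in X_K$, the affine function $\xi\mapsto\Phi_{\pi(\xi)}(z)$ is nonnegative on the feasible set. By semidefinite duality it equals
\[\tr\left(T(z)\tp L(\xi)T(z)\right)+\gamma(z)^2\]
for some square matrix $T(z)$ and number $\gamma(z)$. These can be chosen semialgebraically in $z$. Let $\mathcal U$ be spanned by $\gamma$ and the entries of $T$. The trace is the sum of the squares of the entries of $L(\xi)^{1/2}T(z)$.
\end{proof}

The following sharp inequality holds on the whole sphere. It is the source of our degenerate spherically convex functions.

\begin{lemma}\label{le:ineq}
Let $d,\beta>0$ with $d^2+2\beta^2=1$, and let $a\in\Sp$. Let $A$ be symmetric, with $Aa=-a$ and all other eigenvalues in $[-d,d]$. Put $W=\R a\oplus\ker(A^2-d^2I)$ and
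\[\Psi(u,v)=\ip{Au}u-\ip{Av}v-4\beta\ip av+2,\qquad G(v)=\ip{Av}v+3\beta\ip av-1.\]
\begin{enumerate}[(i)]
\item $\Psi(u,v)\ge0$ for all orthonormal $u,v$. If equality holds, then $u,v\in W$ and $G(v)=0$.
\item Let $v\in\Sp\cap W$ with $G(v)=0$, and suppose that $t=\beta\ip av-1\notin\{-1,d,-d\}$. Let $u$ be the normalization of $(A|_W-tI)^{-1}v$. Then $\ip uv=0$ and $\Psi(u,v)=0$.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $u_1=\ip au$ and $v_1=\ip av$.

(i) Let $x$ and $y$ be the projections of $u+v$ and $u-v$ onto $a^\perp$. Put $N=2-u_1^2+v_1^2\ge1$ and $R=\|x\|\|y\|$. From $\|x\|^2=2-(u_1+v_1)^2$ and $\|y\|^2=2-(u_1-v_1)^2$ we get
\[N^2=R^2+8v_1^2,\qquad\|x\|^2+\|y\|^2=2N-4v_1^2.\]
Also $\ip xy=N-2$. The Cauchy inequality, used twice, gives
\[\Psi=N+\ip{Ax}y-4\beta v_1\ge N-dR-\sqrt2\beta\cdot\sqrt8v_1\ge0.\]
In the case of equality we have $R=dN>0$, $2v_1=\beta N$ and
\[Ax=-d\frac{\|x\|}{\|y\|}\,y,\qquad Ay=-d\frac{\|y\|}{\|x\|}\,x.\]
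So $x,y\in\ker(A^2-d^2I)$, and hence $u,v\in W$. Since $v=v_1a+(x-y)/2$,
\[\ip{Av}v=-v_1^2-\frac{(N-2v_1^2)(N-2)}{2N}+\frac{d^2N}2=1-\beta^2N-\frac{2v_1^2}N=1-3\beta v_1.\]

(ii) We have $\beta v_1=1+t$ and $\ip{Av}v=-2-3t$. On $\ker(A^2-d^2I)$ the inverse of $A-tI$ is $(A+tI)/(d^2-t^2)$. Therefore
\[\ip{(A|_W-tI)^{-1}v}v=-\frac{v_1^2}{1+t}+\frac{(1-t)v_1^2-2(1+t)}{d^2-t^2}
=\frac{2\beta^2v_1^2-2(1+t)^2}{(1+t)(d^2-t^2)}=0.\]
Thus $\ip uv=0$ and $\ip{Au}u=t$. It follows that $\Psi=t+(2+3t)-4(1+t)+2=0$.
\end{proof}

From now on $K$ is the cone \eqref{eq:circ} with $n\ge4$, and $s=\sqrt{1-c^2}$. Fix a four-dimensional subspace $W$ containing $e$. Put
\[\Sigma=\{v\in\Sp\cap W:\ip ev=c\},\qquad M=\{(u,v)\in X_K:u\in W,\ v\in\Sigma\}.\]
The set $\Sigma$ is a two-dimensional sphere in the boundary of $K$, and $M$ is a smooth semialgebraic manifold. The next lemma chooses the data of Lemma~\ref{le:ineq} so that the curve $G=0$ on $\Sigma$ has a cusp at a prescribed place.

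\begin{lemma}\label{le:cusp}
Let $(\bar u,\bar v)\in M$ satisfy $s^2/2<\ip e{\bar u}^2<s^2$. Then there are data $A,a,d,\beta$ as in Lemma~\ref{le:ineq}, with the given subspace $W$, and a linear function $\ell$ on $\R^n$, such that $\Gamma=\{v\in\Sigma:G(v)=0\}$ has the following properties.
\begin{enumerate}[(i)]
\item The point $\bar v$ belongs to $\Gamma$ and is not isolated in it.
\item $\ell\ge0$ on $\Gamma$, $\ell(\bar v)=0$, and $\ell(v)/\|v-\bar v\|\to1$ as $v\to\bar v$ in $\Gamma\setminus\{\bar v\}$.
\item For $v\in\Gamma$ near $\bar v$ there is $u(v)=\bar u+O(\|v-\bar v\|)$ with $(u(v),v)\in M$ and $\Psi(u(v),v)=0$.
\end{enumerate}
\end{lemma}

\begin{proof}
The vector $\nu=(e-c\bar v)/s$ is a unit vector orthogonal to $\bar v$. Choose an orthonormal basis $\bar v,\bar u,\bar w,\bar z$ of $W$ with $\nu=p\bar u+q\bar w$. Then $p^2+q^2=1$ and $1/2<p^2<1$. For $t\in[-1,-1/3]$ define $g\ge0$ by
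\begin{equation}\label{eq:g}
g^2(1+q^2)=-(1+t)(1+3t),
\end{equation}
and let $\alpha=t+p^2(1+t)$. The function $g$ vanishes at both endpoints. The function $1+3t+2\alpha$ equals $-4$ at $t=-1$ and $(4p^2-2)/3>0$ at $t=-1/3$. So we can fix $t\in(-1,-1/3)$ with
\begin{equation}\label{eq:osc}
cg=s(1+3t+2\alpha),
\end{equation}
and then $g>0$.

In the basis $\bar v,\bar u,\bar w$, define a matrix $A_0$, a unit vector $a$ and a number $\beta>0$ by
\[A_0=\begin{pmatrix}-2-3t&gp&-2gq\\ gp&t&0\\ -2gq&0&1+2t\end{pmatrix},\qquad
\beta a=\begin{pmatrix}1+t\\-gp\\ gq\end{pmatrix}.\]
By \eqref{eq:g}, $A_0a=-a$. Since $\tr A_0=-1$, the other eigenvalues are $\pm d$ for some $d\ge0$. The minor in rows $1,2$ and columns $1,3$ is $2g^2pq\ne0$, so $d>0$. Moreover,
\[1+2d^2+4\beta^2=\tr A_0^2+4\beta^2=9+24t+18t^2+6g^2(1+q^2)=3,\]
so $d^2+2\beta^2=1$. Extend $A_0$ to a symmetric $A$ by setting $A=0$ on $W^\perp$ and $A\bar z=\pm d\bar z$. Choose this sign so that $D:=\ip{A\bar z}{\bar z}-\alpha\ne0$. The hypotheses of Lemma~\ref{le:ineq} now hold with the given $W$.

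We have $G(\bar v)=0$ and $\beta\ip a{\bar v}-1=t$. Also
\[\det(A_0-tI)=-g^2p^2(1+t)\ne0,\qquad(A-tI)\bar u=gp\,\bar v.\]
So the formula for $u$ in Lemma~\ref{le:ineq}(ii) is smooth in $v$ near $\bar v$, and gives $\pm\bar u$ at $\bar v$. Multiplying it by this sign proves (iii).

Put $\tau=-q\bar u+p\bar w$ and $r=s\bar v-c\nu$. Then $\tau,\bar z,r$ is an orthonormal basis of $W\cap e^\perp$, and $\bar v=ce+sr$. The points of $\Sigma$ are therefore
\[v=\bar v+h,\qquad h=\xi\tau+\eta\bar z-\zeta r,\qquad\|h\|^2=2s\zeta.\]
The Euclidean gradient of $G$ at $\bar v$ is $2A\bar v+3\beta a=-(1+3t)\bar v-g\nu$. By \eqref{eq:osc}, its inner product with $h$ is $-2s\alpha\zeta=-\alpha\|h\|^2$. Since $\ip{A\tau}\tau=\alpha$, on $\Sigma$ we obtain
\begin{equation}\label{eq:cusp}
G(v)=\ip{(A-\alpha I)h}h=D\eta^2-2E\xi\zeta+C\zeta^2,
\end{equation}
where $C=\ip{Ar}r-\alpha$ and
\[E=\ip{Ar}\tau=-pq\left(3sg+c(1+t)\right)\ne0.\]
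After replacing $\tau$ by $-\tau$ if necessary, we may assume $D/E>0$.

For $\theta>0$, the vector $h_\theta$ with $(\xi,\eta,\zeta)=((D+C\theta^2)/(2E),\theta,\theta^2)$ is a zero of the form in \eqref{eq:cusp}. Hence the points $\bar v+2s\theta^2h_\theta/\|h_\theta\|^2$ lie in $\Gamma\setminus\{\bar v\}$. They tend to $\bar v$ as $\theta\to0$, which proves (i).

Let $\ell=\xi-C\zeta/(2E)$. Since $c\ne0$, this affine function on $\{v\in W:\ip ev=c\}$ is the restriction of a linear function on $\R^n$. On $\Gamma\setminus\{\bar v\}$ we have $\zeta>0$ and $\ell=D\eta^2/(2E\zeta)\ge0$. Finally, on $\Gamma$ we have $\zeta=O(\|h\|^2)$ and, by \eqref{eq:cusp}, $\eta^2=O(\|h\|^3)$. So $|\xi|/\|h\|\to1$, and (ii) follows.
\end{proof}

Singular points are known to obstruct polynomial sum of squares certificates \cite{GN}. An arbitrary semidefinite representation allows nonsmooth certificates, so a single cusp would not suffice. Ours can be placed anywhere in an open subset of $M$, and this proves the last theorem.

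\begin{theorem}\label{th:lor}
Let $n\ge4$ and let $K\subseteq\R^n$ be the Lorentz cone or any other circular cone. Then $\mathcal C_K$ is not a spectrahedral shadow.
\end{theorem}

\begin{proof}
Suppose that it is, and take $\mathcal U$ from Lemma~\ref{le:sos}. A semialgebraic function on $M$ is of class $C^1$ on a dense open subset of $M$ \cite{BCR}. Hence we can choose $(\bar u,\bar v)\in M$ with $s^2/2<\ip e{\bar u}^2<s^2$ such that all functions in $\mathcal U|_M$ are $C^1$ near this point. Take the data of Lemma~\ref{le:cusp}, and let $b=8\beta a-4e/c$. Then
\[\Phi_{A,b}(u,v)=\Psi(u,v)+\frac2c\left(\ip ev-c\right).\]
By Lemma~\ref{le:ineq}(i), this function is nonnegative on $X_K$, and its zero set $Z\subseteq X_K$ consists of pairs $(u,v)\in M$ with $v\in\Gamma$.

Let $\eps>0$. The function $\ell(v)+\eps\ip ev$ is positive on $Z$. By compactness,
\[\ell(v)+\eps\ip ev+\kappa\,\Phi_{A,b}(u,v)\ge0\quad\text{on }X_K\]
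for large $\kappa$. The left side is $\Phi_{A',b'}$ for some $(A',b')$, which thus lies in $\mathcal C_K$. Therefore, on $Z$, the function $\ell(v)+\eps c$ is a sum of squares of elements of $\mathcal U$.

Choose a basis $\phi_i$ of $\mathcal U|_Z$ and points $z_j\in Z$ with $\phi_i(z_j)=\delta_{ij}$. In this basis, the diagonal entries of a positive semidefinite Gram matrix of $\ell+\eps c$ are the values of $\ell+\eps c$ at the points $z_j$. So the Gram matrices stay bounded as $\eps\to0$. Passing to a limit, we find finitely many $\psi_i\in\mathcal U$ with
\[\ell(v)=\sum_i\psi_i(u,v)^2\quad\text{on }Z.\]

By Lemma~\ref{le:cusp}(iii), $(u(v),v)\in Z$ for all $v\in\Gamma$ near $\bar v$, and $u(\bar v)=\bar u$. Since $\ell(\bar v)=0$, every $\psi_i$ vanishes at $(\bar u,\bar v)$. The $\psi_i$ are Lipschitz on $M$ near that point. Hence $\ell(v)=O(\|v-\bar v\|^2)$ on $\Gamma$, which contradicts items (i) and (ii) of Lemma~\ref{le:cusp}.
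\end{proof}

\section{Final remarks}

Recognizing spherically convex quadratic functions is in P on the Lorentz cone, coNP-complete on the orthant and $\forall\R$-complete on the positive semidefinite cone. For the questions of \cite{BN}, our results have the following consequences.
\begin{enumerate}
\item Unless $\mathrm{NP}=\mathrm{coNP}$, no system of short, efficiently checkable positive certificates covers all spherically convex quadratic functions on the orthant. This is so even for Z-matrices and for positive matrices. Short negative certificates always exist.
\item Unless $\mathrm P=\mathrm{NP}$, the diagonal matrices are the only one of the three classes studied in \cite{BN} for which the admissible vectors $b$ can be recognized in polynomial time.
\item On the Lorentz cone there is an exact polynomial-time test. However, for $n\ge4$, every sufficient condition given by finitely many linear matrix inequalities in $(A,b)$ and auxiliary variables misses some spherically convex function. This statement needs no complexity assumption.
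\end{enumerate}

Our construction of the cusp uses four dimensions, and we do not know whether $\mathcal C_K$ is a spectrahedral shadow for a circular cone in $\R^3$. The algorithm of Proposition~\ref{pr:poly} relies on general real algebraic methods, so a practical test for the Lorentz cone remains to be found. It would also be interesting to know how well $\beta(A)$ can be approximated when $A$ is a Z-matrix or a positive matrix.

\end{document}
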